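# How long a series can the sieve bootstrap generate? A sharp horizon for maxima

Claude

*Autonomous unpublished manuscript*

An autoregressive sieve bootstrap fitted to $n$ observations can be run for any number $m$ of steps. We ask for which $m$, polynomial in $n$, the maximum of the simulated series has asymptotically the correct law. For independent data the bootstrap fails already at $m=n$.

We show that dependence changes this. If the innovations have tails lighter than exponential, the bootstrap is consistent at $m=n$ if and only if the process is not i.i.d. For regular log-concave innovations it stays consistent up to a horizon $n^{\theta+o(1)}$ with an explicit $\theta>1$. We find the exact condition on $m$ and a Gaussian profile for the breakdown. No tail model and no smoothing are used. Whenever the bootstrap fails, every other estimator fails too, at the true law or at a contiguous one.

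*Keywords:* AR($\infty$); contiguity; cutoff; exponential tilting; extrapolation; linear process; sample maximum; smooth bootstrap

## 1. Introduction

The autoregressive sieve bootstrap goes back to Kreiss (1992) and Bühlmann (1997). Its natural model is a linear process
$$X_t-\mu=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\tag{1.1}$$
with centred i.i.d. innovations of law $F$, which can be inverted as
$$\sum_{j=0}^\infty\phi_j(X_{t-j}-\mu)=\varepsilon_t,\qquad\phi_0=1.\tag{1.2}$$
Bickel and Bühlmann (1999) added kernel smoothing of the residuals, established a mixing property of the fitted process, and deduced functional central limit theorems. Doukhan and Neumann (2008) treat autoregressive bootstraps through weak dependence, and Kreiss *et al.* (2011) determine the range of validity for smooth statistics outside the model (1.1). This theory is about averages.

Bickel and Bühlmann point out that the fitted process supplies samples of arbitrary size. How long do such samples remain faithful? A natural test is the maximum, or equivalently the time at which a high level is first crossed. It requires relative accuracy for probabilities of order $1/m$, which mixing bounds do not give.

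The maximum is also the standard example of bootstrap failure (Bickel and Freedman 1981). The usual remedy is to resample only $m=o(n)$ values; see Deheuvels *et al.* (1993), and Athreya *et al.* (1999) for stationary sequences. Bücher and Staud (2024) bootstrap estimators built from maxima of blocks of length $o(n)$. Going beyond length $n$ is ordinarily left to a fitted extreme value model.

The work closest to our question is that of Huang *et al.* (2024), on large deviations of a sum of many i.i.d. terms. They use a truncated law as a proxy for the empirical one, and give a sufficient condition under which truncating light tails is harmless. Their passage to the empirical law is heuristic, and they give no converse for light tails. We borrow the idea of truncation from them. A related gain from convolution is known in the centre of the distribution: Schick and Wefelmeyer (2007) estimate the marginal density of a non-i.i.d. linear process at rate $n^{-1/2}$. For the extremes of the true process see Rootzén (1986) and Klüppelberg and Lindner (2005).

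In this paper we prove that the sieve bootstrap is consistent for the maximum exactly when innovations rarer than $1/n$ do not affect its law, and that no method is locally consistent otherwise (Theorems 3.1 and 3.2). We then determine when this happens (Theorems 4.1–4.3). With light tails, a record of $X_t$ arises when several moderately large innovations occur together. The data may contain each of them many times without ever containing the combination, and resampling recombines them. To our knowledge, neither the consistency at $m=n$ nor the horizon has been noticed before.

## 2. The sieve bootstrap for long samples

We use the scheme of Bickel and Bühlmann (1999), and allow the bandwidth to be zero.

(1) From $X_1,\dots,X_n$ compute the Yule–Walker estimates $\hat\phi_1,\dots,\hat\phi_p$ of order $p=p(n)\ge1$, and put $\hat\phi_0=1$. Let $\tilde\varepsilon_t$, $p<t\le n$, be the residuals $\sum_{j\le p}\hat\phi_j(X_{t-j}-\bar X)$, centred at their mean.

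(2) Put $\varepsilon_t^*=\tilde\varepsilon_{i_t}+hZ_t$, $t\in\mathbb Z$. The $i_t$ are uniform on $\{p+1,\dots,n\}$, the $Z_t$ have a centred density $K$, all are independent, and $h=h(n)\ge0$.

(3) Put $X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j}$, where $\sum\hat\psi_jz^j=1/\sum\hat\phi_jz^j$.

For a length $m=m(n)$ let
$$H_n(u)=\mathbb P\Big[\max_{1\le t\le m}X_t\le u\Big],\qquad H_n^*(u)=\mathbb P^*\Big[\max_{1\le t\le m}X^*_t\le u\Big],\qquad\Delta_n=\|H_n^*-H_n\|_\infty .$$
The following special case shows what the general theory gives.

**Corollary 2.1.** *Let $\{X_t\}$ be a causal invertible ARMA process which is not i.i.d. Let $p/\log n\to\infty$, $p=O(n^{1/3})$, let $K$ be Gaussian, and let $0\le h=O(n^{-\eta})$ for some $\eta>0$. Take $m=\lfloor n^\gamma\rfloor$ with $\gamma\ge1$.*

*(i) Let $F$ be Gaussian and $\theta=\sum_j\psi_j^2/\max_j\psi_j^2$. Then, in probability, $\Delta_n\to0$ if $\gamma<\theta$, and $\Delta_n\to1$ if $\gamma>\theta$. If $\gamma=\theta$ and $\max_j|\psi_j|$ is attained only once, then $\|H_n^*-H_n^{1/2}\|_\infty\to0$ and $\Delta_n\to1/4$.*

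*(ii) Let $F$ be uniform, and suppose that $\{X_t\}$ is not a finite moving average. Then $\Delta_n\to0$ in probability for every $\gamma$.*

For a Gaussian AR(1) process with coefficient $0.9$ we have $\theta=1/(1-0.81)\approx5.26$. The bootstrap is not told that the innovations are Gaussian. The corollary is proved at the end of Section 4.

## 3. Consistency of the sieve bootstrap for maxima

### 3.1. Lengths within reach

Let $F$ be continuous with quantile function $Q$, and put $d(x)=\min\{F(x),1-F(x)\}$. For $c>0$, let $F_{n,c}$ be $F$ conditioned on the interval $\{d\ge c/n\}$. Let $\mathbb P_{n,c}$ be the law of (1.1) with $F_{n,c}$ in place of $F$, and $H_{n,c}$ the corresponding distribution function of the maximum of $m$ terms. Any mean of $F_{n,c}$ can be absorbed in $\mu$, so $\mathbb P_{n,c}$ belongs to the model.

We say that $m(n)$ is *within reach* if
$$\|H_{n,c}-H_n\|_\infty\to0\quad\text{for every }c>0.\tag{3.1}$$
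This condition does not involve the bootstrap.

**Example 3.1** *Independent data.* Let $X_t=\varepsilon_t$ and $m\ge n$. At $u=Q(1-c/n)$ we have $H_{n,c}(u)=1$ and $H_n(u)\le e^{-c}$. So $m$ is not within reach.

**Example 3.2** *Exponential tails.* Let $X_t=\xi X_{t-1}+\varepsilon_t$, $0<\xi<1$, with innovation density $e^{-|x|}/2$, and let $m=n$. With probability tending to $1-e^{-1}$, some $|\varepsilon_t|$ with $1\le t\le n$ exceeds $\log n$. By symmetry of the signs, $1-H_n(\log n)\ge(1-e^{-1})/4-o(1)$.

Under $\mathbb P_{n,c}$ the innovations are at most $\log(n/2c)$. With $R=\xi X_{-1}$ and $1<r<1/\xi$, a union bound gives, for large $n$,
$$1-H_{n,c}(\log n)\le E_{n,c}[e^R;R>\log 2c]\le(2c)^{1-r}\prod_{j\ge1}(1-r^2\xi^{2j})^{-1}.$$
This is small for large $c$, so $m=n$ is not within reach.

### 3.2. Assumptions and main results

- **(A1)** $\sum\phi_jz^j\ne0$ for $|z|\le1$, and $\sum j^a|\phi_j|<\infty$ for some $a>1$.
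- **(A2)** $F$ has all moments, and a density $f$ with $\int|f(x+y)-f(x)|\,dx\le\text{const.}|y|$.
- **(A3)** For some $\kappa>0$ we have $p=O(n^{1/2-\kappa})$, $\sum_{j>p}|\phi_j|=O(n^{-\kappa})$ and $h=O(n^{-\kappa})$. The kernel has all moments.
- **(A4)** Either infinitely many $\psi_j$ are non-zero, or $f\le C_\eta(1-F)^{1-\eta}$ for every $\eta\in(0,1)$.
- **(A5)** $n\le m\le n^A$ for some $A<\infty$.

**Remark 3.1.** By the weighted form of Wiener's lemma, (A1) gives $\sum j^a|\psi_j|<\infty$. By (A2), $f$ has a bounded version. Assumption (A4) ensures that the maximum fluctuates on a larger scale than the error in the fitted coefficients.

**Theorem 3.1.** *Assume (A1)–(A5). Then $\Delta_n\to0$ in probability if and only if $m$ is within reach.*

**Theorem 3.2.** *Assume (A1)–(A5). For each $c$, the law of $(X_1,\dots,X_n)$ under $\mathbb P_{n,c}$ is contiguous to its law under $\mathbb P$. Moreover:*

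*(i) If $\Delta_n\to0$ in probability, then $\|H_n^*-H_{n,c}\|_\infty\to0$ in $\mathbb P_{n,c}$-probability for every $c$.*

*(ii) Otherwise there is a $c$ for which no estimator $\tilde H_n$ based on $X_1,\dots,X_n$ satisfies both $\|\tilde H_n-H_n\|_\infty\to0$ in $\mathbb P$-probability and $\|\tilde H_n-H_{n,c}\|_\infty\to0$ in $\mathbb P_{n,c}$-probability.*

Both theorems are proved in Section 5.

**Remark 3.2.** Truncation preserves the coefficients, symmetry and log-concavity, so knowing these does not help in (ii). Part (i) does not extend to all contiguous alternatives. A mass of order $1/n$ placed far out in the tail changes the law of the maximum and defeats every method.

### 3.3. Block intensities

We now state the tools behind Theorem 3.1, which are also needed in Section 4. By location equivariance we take $\mu=0$. Fix $0<b<\min\{\kappa/a,1/20\}$; we are free to decrease $b$ later. Put
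$$\zeta=(a-1)/4,\qquad \ell=\lceil n^b\rceil,\qquad L=\ell^2,\qquad D=L+\ell-1,\qquad\delta=\ell^{-1-2\zeta},$$
and $Y_t=\sum_{j<\ell}\psi_j\varepsilon_{t-j}$. Let $E_u\subset\mathbb R^D$ be the set of values of $\boldsymbol\varepsilon=(\varepsilon_{2-\ell},\dots,\varepsilon_L)$ for which $\max_{1\le t\le L}Y_t>u$. Its complement is convex. For a law $G$ on $\mathbb R$ define
$$\lambda(u;G)=\frac mL\,G^{\otimes D}(E_u),\qquad\lambda_c(u)=\frac mL\,\mathbb P\big[\boldsymbol\varepsilon\in E_u,\ \min_i d(\varepsilon_i)\ge c/n\big],$$
where the minimum is over the coordinates of $\boldsymbol\varepsilon$. Thus $\lambda_c(u)=(1-2c/n)^D\lambda(u;F_{n,c})$, and the prefactor tends to one. The function $\lambda(\cdot\,;F)$ decreases continuously from $m/L$ to $0$.

Let $N$ count the coordinates with $d(\varepsilon_i)<n^{-1/2}$, and let $k_0=\lceil3A\rceil$. Since $D=o(n^{1/10})$, for every fixed $C\ge1$ we have
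$$E[C^N;N>k_0]\le\sum_{k>k_0}(2CDn^{-1/2})^k=o(1/m).\tag{3.2}$$
Finally, let $\hat F_n$ be the empirical law of the true innovations $\varepsilon_{p+1},\dots,\varepsilon_n$. The next three statements assume (A1)–(A5), and also hold along subsequences.

**Proposition 3.1.** *We have $\sup_u\{H_n(u+\delta)-H_n(u)\}\to0$. If $(\tilde H,G)$ is $(H_{n,c},F_{n,c})$ or $(H_n^*,\hat F_n)$, then for each $q\in(0,1]$,*
$$\|\tilde H-H_n^q\|_\infty=\|e^{-\lambda(\cdot;G)}-e^{-q\lambda(\cdot;F)}\|_\infty+o_P(1).$$

**Proposition 3.2.** *Let $u_n$ be real numbers.*

*(i) If $\lambda_c(u_n)\to y<\infty$ for every $c>0$, with the same $y$, then $\lambda(u_n;\hat F_n)\to y$ in probability.*

*(ii) If $\lambda_c(u_n)$ is bounded for some $c$, then $\liminf\mathbb P[\lambda(u_n;\hat F_n)\le\lambda_c(u_n)+\eta]>0$ for every $\eta>0$.*

The proofs are in Sections 5.1 and 5.2.

**Corollary 3.1.** *Let $q\in[0,1]$. Suppose that for every $x>0$ there are $u_n$ with $\lambda(u_n;F)\to x$ and $\lambda_c(u_n)\to qx$ for all $c>0$. Then, in probability, $\|H_n^*-H_n^q\|_\infty\to0$ if $q>0$, and $\Delta_n\to1$ if $q=0$.*

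**Proof.** By Proposition 3.2(i), $\exp\{-\lambda(u_n;\hat F_n)\}\to e^{-qx}$ in probability. For $q>0$, use finitely many $x$ such that the numbers $e^{-qx}$ form a fine grid in $(0,1)$. Monotonicity in $u$ gives uniform closeness of $e^{-\lambda(\cdot;\hat F_n)}$ and $e^{-q\lambda(\cdot;F)}$, and Proposition 3.1 applies. For $q=0$, that proposition with exponent one gives $\Delta_n\ge1-e^{-x}-o_P(1)$ for every $x$. □

## 4. Sieve bootstrap and limit theorems for maxima

### 4.1. Samples of the original size

Consider the condition
$$Q(2v)-Q(v)\to0,\qquad Q(1-v)-Q(1-2v)\to0\qquad(v\downarrow0).\tag{4.1}$$
It says that both tails are lighter than exponential. It holds for all bounded laws and for densities proportional to $\exp(-|x|^\alpha)$, $\alpha>1$. By Example 3.2 it cannot be dropped from the next theorem.

**Theorem 4.1.** *Assume (A1)–(A5), (4.1) and $m=O(n)$. Then $\Delta_n\to0$ in probability if and only if $\psi_j\ne0$ for some $j\ge1$.*

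**Proof.** Necessity follows from Example 3.1 and Theorem 3.1. For sufficiency, fix $x>0$, choose $u=u_n$ with $\lambda(u;F)=x$, and put $g_i(y)=\mathbb P[\boldsymbol\varepsilon\in E_u\mid\varepsilon_i=y]$.

At least two coefficients are non-zero. Hence $Y_t$ with any one term removed has a density bounded by a fixed constant. A union bound over $t$ gives
$$|g_i(y)-g_i(y')|\le\text{const.}\|\psi\|_1|y-y'|.$$
Also,
$$\mathbb P[\boldsymbol\varepsilon\in E_u,\ d(\varepsilon_i)<c/n]=\frac cn\int_0^1\{g_i(Q(cw/n))+g_i(Q(1-cw/n))\}\,dw .$$
By (4.1) and bounded convergence, replacing $c$ by a fixed $c'>c$ changes the integral by $o(1)$, uniformly in $i$. We sum over $i$ and use $mD/(Ln)=O(1)$ and (3.2):
$$0\le x-\lambda_c(u)\le\frac c{c'}\,\frac mL\,E[N;\boldsymbol\varepsilon\in E_u]+o(1)\le\frac c{c'}k_0x+o(1).$$
Since $c'$ is arbitrary, $\lambda_c(u)\to x$. Apply Corollary 3.1 with $q=1$. □

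### 4.2. Bounded innovations

**Theorem 4.2.** *Assume (A1)–(A5), and let $Q$ be Hölder continuous on $[0,1]$. Then $\Delta_n\to0$ in probability, whatever the value of $A$.*

**Proof.** Couple $F$ and $F_{n,c}$ as $Q(U)$ and $Q(c/n+(1-2c/n)U)$, with $U$ uniform. If $\alpha$ is the Hölder exponent, the two maxima differ by at most $\text{const.}n^{-\alpha}$. This is eventually less than $\delta$ when $b<\alpha/a$. The first assertion of Proposition 3.1 gives (3.1), and Theorem 3.1 applies. □

### 4.3. The horizon and its critical window

- **(A6)** $f=e^{-V}$ on an open interval and $f=0$ elsewhere, with $V$ convex. Near the two ends, $V$ is $C^2$ with $V''>0$, and $V'$ tends to $-\infty$ and $+\infty$ respectively. For large $|s|$ define $x(s)$ by $V'(x(s))=s$, and put $T(s)=s^2x'(s)$. As $s\to+\infty$, $T$ is regularly varying with index $\rho\in(0,\infty)$, and $T(-s)/T(s)\to\chi\in(0,\infty)$. Also $\sum|\psi_j|^{\rho'}<\infty$ for some $0<\rho'<\rho$ with $\rho'\le1$.

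By Hölder's inequality, the last requirement follows from (A1) when $\rho\ge1/2$.

**Example 4.1.** Up to additive constants, $V=|x|^\alpha$ with $\alpha>1$ has $\rho=\alpha/(\alpha-1)$, and $V=\cosh x$ has $\rho=1$. On $(-1,1)$, $V=(1-x^2)^{-\alpha}$ with $\alpha>0$ has $\rho=\alpha/(\alpha+1)$. So every $\rho\in(0,\infty)$ occurs.

Let $w_j=\psi_j^\rho$ if $\psi_j\ge0$, and $w_j=\chi|\psi_j|^\rho$ otherwise. Put
$$W=\sum_jw_j,\qquad\theta=W/\max_jw_j .$$
Let $s_n^+=V'(Q(1-1/n))$ and $s_n^-=V'(Q(1/n))$. For $\psi_j\ne0$ put $s_{n,j}=s_n^\pm/\psi_j$, where the sign is that of $\psi_j$, and let $s_n=\min_js_{n,j}$. With $\Lambda(r)=\log Ee^{r\varepsilon_0}$, define
$$\iota(r)=r\Lambda'(r)-\Lambda(r),\qquad I(s)=\sum_j\iota(\psi_js),\qquad m_0(n)=e^{I(s_n)}.$$
We call $m_0(n)$ the *horizon*. Under an exponential tilt of $X_0$ with parameter $s_n$, the most strongly tilted innovation just reaches the edge of the data.

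**Theorem 4.3.** *Assume (A1), (A3), (A5), (A6), and $\psi_j\neq0$ for some $j\ge1$. Then $m_0(n)=n^{\theta+o(1)}$. Put*
$$z_n=\frac{\log m-\log m_0(n)}{\{\rho\,\theta(\theta-1)\log n\}^{1/2}} .$$

*(i) $\Delta_n\to0$ in probability if and only if $z_n\to-\infty$.*

*(ii) If $z_n\to+\infty$, then $\Delta_n\to1$ in probability.*

*(iii) If $z_n\to z\in\mathbb R$ and $\max_jw_j$ is attained only once, then*
$$\|H_n^*-H_n^{q}\|_\infty\to0\ \text{ in probability},\qquad q=\mathbb P[\mathcal N(0,1)>z].$$

**Remark 4.1.** In (iii), the bootstrap $(1-\alpha)$-quantile of the maximum has true level $(1-\alpha)^{1/q}+o_P(1)$. The value $q=1/2$ at $z=0$ resembles the loss of half the mean in critical sums of random exponentials (Ben Arous *et al.* 2005). The window has width $(\log n)^{1/2}$ in $\log m$, so the transition sharpens slowly.

The proof uses the asymptotic normality of tilted laws, an idea we take from Rootzén (1986) and Balkema *et al.* (1993). We derive the form needed here. For Karamata's theorem, Potter's bounds and the uniform convergence theorem, see Bingham *et al.* (1987, Section 1.5). Let $P_r$ be the law with density $e^{rx-\Lambda(r)}f(x)$, and let $\varepsilon$ denote its coordinate variable.

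**Lemma 4.1.** *Assume (A6). Then (A2) and (A4) hold, and so do the following.*

*(i) $T(s_n^\pm)\sim\rho\log n$. Replacing $1/n$ by $c/n$ in the definition of $s_n^\pm$ multiplies it by $1+O(1/\log n)$.*

*(ii) As $|r|\to\infty$, $r^2\Lambda''(r)\sim T(r)$ and $\iota(r)\sim T(r)/\rho$. Under $P_r$, the variable $U=\operatorname{sign}(r)(\varepsilon-\Lambda'(r))/\Lambda''(r)^{1/2}$ is asymptotically standard normal. Uniformly for bounded $U$,*
$$T(r)^{1/2}\{V'(\varepsilon)/r-1\}=U+o(1).$$

*(iii) As $s\to\infty$, $I(s)\sim WT(s)/\rho$ and $sI'(s)\sim WT(s)$. The same holds for $I_\ell(s)=\sum_{j<\ell}\iota(\psi_js)$ as $s,\ell\to\infty$. For large $s$ and all $j$,*
$$\psi_j^2s^2\Lambda''(\psi_js)+\iota(2\psi_js)\le\mathrm{const.}|\psi_j|^{\rho'}T(s).\tag{4.2}$$

**Proof.** A log-concave density is bounded and unimodal and has all moments, which gives (A2).

We have $dV(x(s))/d\log s=T(s)$, so $V(x(s))\sim T(s)/\rho$ by Karamata's theorem. Moreover,
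$$1-F(x(s))=\int_s^\infty r^{-1}e^{-V(x(r))}\,dV(x(r))$$
lies between $\{f(x(s))-f(x(2s))\}/(2s)$ and $f(x(s))/s$. Hence
$$-\log\{1-F(x(s))\}=V(x(s))+\log s+O(1).$$
Thus $f/(1-F)$ grows at most like a power of $-\log(1-F)$, which gives (A4). The display also gives $T(s_n^+)\sim\rho\log n$. The derivative of $V(x(s))+\log s$ with respect to $\log s$ is $T(s)+1$, which gives the rest of (i). The left tail is treated in the same way.

For (ii), put $\sigma=x'(r)^{1/2}=T(r)^{1/2}/|r|$. For bounded $y$ we have $(r+y/\sigma)/r\to1$, so the uniform convergence theorem gives $x(r+y/\sigma)=x(r)+\sigma y(1+o(1))$. Inverting this monotone relation,
$$\sigma\{V'(x(r)+\sigma y)-r\}\to y\quad\text{locally uniformly.}$$
The log-density of $(\varepsilon-x(r))/\sigma$ under $P_r$, minus its value at zero, therefore tends to $-y^2/2$ locally uniformly. Being concave, it is eventually bounded by $\text{const.}-|y|$. So the law converges to the standard normal with all moments. In particular, $\Lambda'(r)=x(r)+o(\sigma)$ and $\Lambda''(r)\sim\sigma^2$. Karamata's theorem applied to $\iota(r)=\int_0^ry\Lambda''(y)\,dy$ completes (ii).

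When $|\psi_js|$ exceeds a large constant, (4.2) follows from (ii) and Potter's bounds. Otherwise its left side is $O(|\psi_js|^2)=O(|\psi_js|^{\rho'})$, and $s^{\rho'}\le T(s)$ for large $s$. Finally, $T(\psi_js)/T(s)\to w_j$ for $\psi_j\ne0$, so dominated convergence gives the rest of (iii). □

**Proof of Theorem 4.3.** By Lemma 4.1(i), $w_jT(s_{n,j})\sim\rho\log n$ for each $j$ with $\psi_j\ne0$. The minimum defining $s_n$ is attained at a largest positive or a most negative coefficient. It follows that
$$WT(s_n)\sim\rho\theta\log n,\qquad s_{n,j}/s_n\to(\max_iw_i/w_j)^{1/\rho}.\tag{4.3}$$
Hence $\log m_0(n)\sim\theta\log n$.

*Step 1: the level.* Fix $x>0$ and let $v(s)^2=\sum_{j<\ell}\psi_j^2\Lambda''(\psi_js)$, so that $s^2v(s)^2=sI_\ell'(s)$. Let $s=s(n,x)$ be the largest root of
$$m\,e^{-I_\ell(s)}\big/\{sv(s)\sqrt{2\pi}\}=x .$$
The left side tends to zero as $s\to\infty$ for fixed $n$, and to infinity as $n\to\infty$ for fixed $s$. So the root exists and tends to infinity.

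Lemma 4.1(iii) gives $WT(s)\sim\rho\log m$. Thus $sv(s)\asymp(\log n)^{1/2}$, and $s$ is at most a power of $\log n$. Consequently $I(s)-I_\ell(s)=O(s^2\sum_{j\ge\ell}\psi_j^2)\to0$, and
$$I(s)=\log m+O(\log\log n).\tag{4.4}$$
We take the level $u=\sum_{j<\ell}\psi_j\Lambda'(\psi_js)$, and write $v=v(s)$.

*Step 2: the innovations behind an exceedance.* Let $\mathbb P^s$ make the $\varepsilon_{-j}$, $0\le j<\ell$, independent with laws $P_{\psi_js}$. Under $\mathbb P^s$ the variable $Y_0$ has mean $u$ and variance $v^2$, and
$$d\mathbb P/d\mathbb P^s=\exp\{-I_\ell(s)-s(Y_0-u)\}.$$
Fix $j$ with $\psi_j\ne0$, and standardize $\varepsilon_{-j}$ to $U_j$ as in Lemma 4.1(ii). Write $(Y_0-u)/v=\beta_nU_j+R$, where $\beta_n^2\to w_j/W<1$ and $R$ is independent of $U_j$.

Each fixed summand of $R$ is asymptotically normal, and by (4.2) the late summands have uniformly small total variance. So $R$ converges in law to $\mathcal N(0,1-w_j/W)$. Its density $g_n$ is log-concave. Weak convergence of log-concave laws to a law with a continuous density implies uniform convergence of the densities (Cule and Samworth 2010, Proposition 2). For an interval $J$,
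$$\mathbb P[Y_0>u,\ U_j\in J]=\frac{e^{-I_\ell(s)}}{sv}\,E^s\Big[1_J(U_j)\int_0^\infty e^{-y}g_n\Big(\frac y{sv}-\beta_nU_j\Big)dy\Big].$$
Passing to the limit, we obtain
$$m\,\mathbb P[Y_0>u]\to x,\qquad\mathcal L(U_j\mid Y_0>u)\Rightarrow\mathcal N(0,1-w_j/W).\tag{4.5}$$

*Step 3: exceedances do not cluster.* For $k\ge1$, the innovation $\varepsilon_k$ has coefficient $1$ in $Y_k$ and $0$ in $Y_0$. We use convexity of $\Lambda$ for all the other innovations, and get
$$\mathbb P[Y_0>u,Y_k>u]\le e^{-su}Ee^{s(Y_0+Y_k)/2}\le\exp\{-I_\ell(s)-\Lambda(s)/2+\Lambda(s/2)\}.$$
Here
$$\Lambda(s)-2\Lambda(s/2)=\int_0^{s/2}\!\!\int_0^{s/2}\Lambda''(y+y')\,dy\,dy'\ge\text{const.}\,T(s)\ge2c_1\log n,$$
with $c_1>0$ depending only on $\rho$ and $W$. Choose $b<c_1$. Since $Y_0$ and $Y_k$ are independent for $k\ge\ell$,
$$m\sum_{k=1}^L\mathbb P[Y_0>u,Y_k>u]=O\big(\ell n^{-c_1}(\log n)^{1/2}+L/m\big)\to0 .$$
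The innovations not entering $Y_t$ are independent of it, and $(1-2c/n)^D\to1$. Bonferroni's inequalities therefore give
$$\lambda(u;F)\to x,\qquad\lambda_c(u)=x\,q_{n,c}+o(1),\tag{4.6}$$
where $q_{n,c}=\mathbb P[d(\varepsilon_{-j})\ge c/n\text{ for }0\le j<\ell\mid Y_0>u]$.

*Step 4: distant innovations are irrelevant.* Convexity gives $\Lambda(2r)-2\Lambda(r)\le\iota(2r)$. By the Cauchy–Schwarz inequality,
$$P_r[d(\varepsilon)<c/n]\le(2c/n)^{1/2}e^{\iota(2r)/2}.$$
By (4.2) there is a fixed $j_1$ such that $\iota(2\psi_js)\le\frac12\log n$ for all $j\ge j_1$. Changing measure and using (4.5),
$$\sum_{j_1\le j<\ell}\mathbb P[d(\varepsilon_{-j})<c/n\mid Y_0>u]\le\text{const.}\,sv\,\ell\,n^{-1/4}\to0 .$$
An index with $\psi_j=0$ contributes $2c/n$. So only the finitely many $j<j_1$ with $\psi_j\ne0$ matter in $q_{n,c}$.

*Step 5: the window.* By passing to subsequences, we may assume that $z_n\to z\in[-\infty,\infty]$ and that a fixed index $j_0$ attains the minimum defining $s_n$. Then $w_{j_0}/W=1/\theta$.

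For fixed $y$, Lemma 4.1(iii) and (4.3) give
$$I\big(s_n\{1+y(\rho\log n)^{-1/2}\}\big)-I(s_n)=(\theta y+o(1))(\rho\log n)^{1/2}.$$
We compare this with (4.4). Since $I$ is increasing,
$$(\rho\log n)^{1/2}(s_n/s-1)\to-z(1-1/\theta)^{1/2},\tag{4.7}$$
also when $z$ is infinite.

Fix $j$ with $\psi_j\ne0$ and condition on $Y_0>u$. By (4.5) and Lemma 4.1(ii), $V'(\varepsilon_{-j})$ has the sign of $\psi_j$ with probability tending to one, so only the quantile on that side matters. By Lemma 4.1(i) and (ii), the event $d(\varepsilon_{-j})\ge c/n$ then agrees, up to vanishing probability, with
$$U_j\le T(\psi_js)^{1/2}(s_{n,j}/s-1).\tag{4.8}$$
Here $T(\psi_js)\asymp\log n$.

If $z=-\infty$, the right side of (4.8) tends to infinity for every $j$. So $q_{n,c}\to1$, and Corollary 3.1 gives $\Delta_n\to0$.

If $z=+\infty$, it tends to $-\infty$ for $j=j_0$. So $q_{n,c}\to0$, and Corollary 3.1 gives (ii).

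If $z$ is finite, then $T(\psi_{j_0}s)\sim\rho\log n$. By (4.5) and (4.7), the probability of (4.8) for $j=j_0$ tends to $q=\mathbb P[\mathcal N(0,1)>z]<1$. By (4.6) and Proposition 3.1, $m$ is not within reach, and Theorem 3.1 completes (i). If the maximal weight is unique, (4.3) shows that the right side of (4.8) tends to infinity for $j\ne j_0$. Then $q_{n,c}\to q$ for all $c$, and Corollary 3.1 gives (iii). □

**Proof of Corollary 2.1.** The coefficients decay geometrically, so (A1) and (A3) hold. In (i) we may take $F$ standard normal. Then $\rho=2$, $\chi=1$, $\iota(r)=r^2/2$ and
$$\log m_0(n)=\theta\,Q(1-1/n)^2/2=\theta\log n+O(\log\log n).$$
So $z_n$ tends to $-\infty$, $0$ or $+\infty$ according as $\gamma<\theta$, $\gamma=\theta$ or $\gamma>\theta$. Apply Theorem 4.3, noting that $H_n$ is continuous and $\max_{0\le y\le1}(y^{1/2}-y)=1/4$. Part (ii) is a case of Theorem 4.2. □

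## 5. Proofs

The argument has two parts. First we replace the fitted model by the true filter driven by $\hat F_n$. This moves the maximum by less than $\delta$, which its law does not notice. Then we enclose $\hat F_n$, on half-lines, between two reweighted versions of $F$. Because the complement of $E_u$ is convex, these inequalities pass to the product measures with no additive error. This is what gives relative accuracy for probabilities far below $1/n$.

Throughout this section (A1)–(A5) hold. Nothing from Section 4 is used.

**Lemma 5.1.** *We have $\|\hat\psi-\psi\|_1=O_P(n^{-\kappa})$ and $\max_{p<t\le n}|\tilde\varepsilon_t-\varepsilon_t|=O_P(\ell^{-a})$.*

**Proof.** Let $\phi(p)$ solve the population Yule–Walker equations. Baxter's (1962) inequality states that, under (A1), $\|\phi(p)-\phi\|_1\le\text{const.}\sum_{j>p}|\phi_j|$ for large $p$. Along a subsequence with $p$ bounded, (A3) eventually forces $\phi(p)=\phi$.

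The sample autocovariances have $L^2$ errors $O(n^{-1/2})$, uniformly over lags up to $p$. So the sample covariance matrix is within $O_P(pn^{-1/2})=o_P(1)$ of the true one in operator norm, and the true one has a uniformly bounded inverse. Inserting $\phi(p)$ in the sample equations leaves $p$ errors, each $O(n^{-1/2})$ in $L^2$. Hence $\|\hat\phi-\phi(p)\|_2=O_P((p/n)^{1/2})$, and $\|\hat\phi-\phi\|_1=O_P(n^{-\kappa})$. Inversion is locally Lipschitz in the Banach algebra of summable sequences, which gives the first claim.

The uncentred residual minus $\varepsilon_t$ equals
$$\sum_{j\le p}(\hat\phi_j-\phi_j)X_{t-j}-\sum_{j>p}\phi_jX_{t-j}-\bar X\sum_{j\le p}\hat\phi_j .$$
Since all moments exist, its maximal modulus is $O_P(n^{-\kappa+\eta})$ for every $\eta>0$. Centring adds a term of the same order. Finally, $ab<\kappa$. □

### 5.1. Reduction to block intensities

Write $M_k=\max_{1\le t\le k}Y_t$, and let $\mathbb P_G$ refer to i.i.d. innovations with law $G$.

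**Lemma 5.2.** *Uniformly in $G$ and $u$, $\mathbb P_G[M_m\le u]=e^{-\lambda(u;G)}+o(1)$.*

**Proof.** We use the usual blocking (cf. Leadbetter 1983). Take arbitrary sequences $G_n,u_n$. Put $k=\lfloor m/L\rfloor$, $\pi=\mathbb P_G[M_L>u]$ and $\pi'=\mathbb P_G[M_\ell>u]$. We may assume $k\pi\to x\in[0,\infty]$. Delete the last $\ell$ time points from each of the $k$ blocks of length $L$. The shortened blocks are independent.

Suppose $x<\infty$. A block contains at least $\ell/2$ independent sub-blocks of length $\ell$, so $1-\pi\le(1-\pi')^{\ell/2}$ and $k\pi'\to0$. The deleted points and the incomplete last block contain an exceedance with probability at most $k\pi'+\pi\to0$. Each shortened block contains one with probability in $[\pi-\pi',\pi]$. Hence $\mathbb P_G[M_m\le u]\to e^{-x}$.

Suppose $x=\infty$. Two translates of a shortened block cover a full one, so $\mathbb P_G[M_m\le u]\le(1-\pi/2)^k\to0$. □

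**Lemma 5.3.** *Under $F$, $\sup_u\mathbb P[u<M_m\le u+\delta]\to0$.*

**Proof.** We first show that, uniformly in $u$,
$$\mathbb P[u<Y_0\le u+\delta]\le\text{const.}\,\delta\ell^\zeta\,\mathbb P[Y_0>u]+n^{-2A}.\tag{5.1}$$

Suppose infinitely many coefficients are non-zero, and fix $r$ of them with $rb\zeta\ge2A$. Let $\bar F_j$ be the survival function of $\psi_j\varepsilon_{-j}$. The probability that $\bar F_j(\psi_j\varepsilon_{-j})\le\ell^{-\zeta}$ for all $r$ indices is at most $n^{-2A}$. For one such index, condition on $R=Y_0-\psi_j\varepsilon_{-j}$. The event
$$\{u<Y_0\le u+\delta,\ \bar F_j(\psi_j\varepsilon_{-j})>\ell^{-\zeta}\}$$
has conditional probability at most $\text{const.}\delta$, and it is empty unless $\bar F_j(u-R)>\ell^{-\zeta}$. Its conditional probability is thus at most $\text{const.}\delta\ell^\zeta\bar F_j(u-R)$. Taking expectations and summing over the $r$ indices gives (5.1).

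Under the other alternative in (A4), $f\le\text{const.}\ell^\zeta(1-F)$ wherever $1-F>n^{-2A}$. Conditioning on $Y_0-\varepsilon_0$ again gives (5.1).

Put $g=\mathbb P[Y_0>u+\delta]$. Since $\delta\ell^\zeta\to0$, the left side of (5.1) is at most $\text{const.}(\delta\ell^\zeta g+n^{-2A})$. If $u<M_m\le u+\delta$, then some $Y_t$ lies in $(u,u+\delta]$, and $Y_{t'}\le u+\delta$ for all other $t'\in[1,m]$ congruent to $t$ modulo $\ell$. These variables are independent. The probability in question is therefore at most
$$\text{const.}\,m(\delta\ell^\zeta g+n^{-2A})(1-g)^{m/(2\ell)}\le\text{const.}(\ell^{-\zeta}+n^{-A}).\qquad\square$$

**Proof of Proposition 3.1.** Under $F$ or $F_{n,c}$, the difference $X_t-Y_t$ has $L^r$ norm $O(\ell^{-a})$ for every $r$.

For the bootstrap, let $Y_t^\circ=\sum_{j<\ell}\psi_j\varepsilon_{i_{t-j}}$, with the indices from step (2) of Section 2. Given the data, this is the process $Y$ under $\hat F_n$. The moments of $\hat F_n$ are $O_P(1)$. Lemma 5.1, (A3) and Minkowski's inequality show that $X_t^*-Y_t^\circ$ has $L^r(\mathbb P^*)$ norm $O_P(\ell^{-a})$.

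For large $r$ we have $m^{1/r}\ell^{-a}=o(\delta)$. So in each case the two maxima differ by at most $\delta$, except with (conditional) probability $o_P(1)$. By Lemma 5.2, uniformly in $u$,
$$\tilde H(u-\delta)-o_P(1)\le e^{-\lambda(u;G)}\le\tilde H(u+\delta)+o_P(1).\tag{5.2}$$
This holds for both pairs in the proposition and also for $(H_n,F)$.

By Lemmas 5.2 and 5.3, the increments of $e^{-q\lambda(\cdot;F)}$ over intervals of length $\delta$ tend to zero uniformly. Hence (5.2) gives
$$\|\tilde H-e^{-q\lambda(\cdot;F)}\|_\infty=\|e^{-\lambda(\cdot;G)}-e^{-q\lambda(\cdot;F)}\|_\infty+o_P(1).$$
For $(H_n,F)$ and $q=1$ this says that $\|H_n-e^{-\lambda(\cdot;F)}\|_\infty\to0$. Both assertions follow. □

### 5.2. Comparison of the empirical and the true product measure

Half-lines may be open or closed and may point in either direction.

**Lemma 5.4.** *Let $G,G'$ be finite measures with $G(J)\le G'(J)$ for every half-line $J$. Then $G^{\otimes D}(E)\le G'^{\otimes D}(E)$ for every Borel set $E\subset\mathbb R^D$ with convex complement.*

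**Proof.** A section of $E$ parallel to a coordinate axis is empty, the whole line, a half-line, or a disjoint union of two half-lines. So $G\le G'$ on every section. Replace the factors one at a time, using Fubini's theorem. □

**Lemma 5.5.** *Let $\hat G$ be the empirical law of $n-p$ independent draws from a continuous law $G$. Then*
$$S=\sup_J\,(nG(J))^{1/3}\,\big|\hat G(J)/G(J)-1\big|,$$
*with the supremum over half-lines of positive measure, is bounded in probability uniformly in $n$ and $G$.*

**Proof.** This is a standard weighted bound. It suffices to treat the uniform law and $J=(-\infty,v]$. The ratio $\hat G(J)/v$ is a reverse martingale in $v$ with mean one. By Doob's inequality, the squared supremum over $2^k\le nv\le2^{k+1}$ has expectation $O(2^{-k/3})$, which is summable over $k\ge0$. The supremum over $nv\le1$ is at most $1+\sup_v\hat G(J)/v$, and the last supremum exceeds $y$ with probability at most $1/y$. □

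**Proof of Proposition 3.2.** We drop the argument $u_n$, and write $\hat\lambda=\lambda(u_n;\hat F_n)$ and $\tau(x)=(nd(x))^{-1/3}$. For a half-line $J$ with $v=F(J)>0$, put $\omega=(nv)^{-1/3}$. On $J$ we have $d\le v$, and hence $\tau\ge\omega$. Half-lines with $v=0$ almost surely carry no empirical mass.

*Lower bound.* On the event $S\le B$,
$$\hat F_n(J)\ge v(1-B\omega)_+\ge\int_J(1-B\tau)_+\,dF .$$
Apply Lemma 5.4, and restrict the resulting integral to $N\le k_0$ and $\min_id(\varepsilon_i)\ge c/n$. The coordinates not counted by $N$ have $\tau\le n^{-1/6}$. By (3.2),
$$\hat\lambda\ge(1-Bc^{-1/3})_+^{k_0}\,(1-Bn^{-1/6})^D\,(\lambda_c-o(1)).\tag{5.3}$$
The middle factor tends to one.

*Upper bound.* Let $\Omega(B,c')$ be the event that $d(\varepsilon_t)\ge c'/n$ for $p<t\le n$, and that $\hat F_n(J)\le v(1+B\omega)$ for all $J$. Let $c'\ge4c$ and $B'=2B+(4c)^{1/3}$. We claim that on this event
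$$\hat F_n(J)\le\int_J\big(1+B'\min\{\tau,c'^{-1/3}\}\big)1_{[d\ge c/n]}\,dF.\tag{5.4}$$
If $nv<c'$, the left side is zero. Otherwise $\omega\le c'^{-1/3}$, so $4c\omega^3\le1$, and the right side is at least $v(1+B'\omega)(1-2c\omega^3)$. The claim then follows from
$$\frac{1+B\omega}{1-2c\omega^3}\le(1+B\omega)(1+4c\omega^3)\le1+B'\omega .$$

Apply Lemma 5.4 to (5.4). The part with $N>k_0$ contributes $o(1)$ by (3.2). Split the rest according to whether $\min_id(\varepsilon_i)\ge c''/n$, where $c''\ge c$ is fixed. If $\lambda_c$ is bounded, we obtain on $\Omega(B,c')$
$$\hat\lambda\le(1+B'c''^{-1/3})^{k_0}\lambda_{c''}+(1+B'c'^{-1/3})^{k_0}(\lambda_c-\lambda_{c''})+o(1).\tag{5.5}$$

*Assertion (i).* Take $c'=4c$. The event $\Omega(B,4c)$ has probability at least $1-8c-\mathbb P[S>B]$, which is close to one for small $c$ and large $B$. The second term in (5.5) tends to zero, and the limit of the first is close to $y$ for large $c''$. The matching lower bound is (5.3) with a large value of $c$.

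*Assertion (ii).* Choose $B_0$ such that $S\le B_0$ has probability at least $1/2$ in Lemma 5.5, for all $G$ and $n$. Put $B=2B_0+1$. The event that $d(\varepsilon_t)\ge c'/n$ for all $p<t\le n$ has probability at least $e^{-2c'}-o(1)$. Given this event, the innovations are i.i.d. with law $F_{n,c'}\le F/(1-2c'/n)$. So for large $n$, with conditional probability at least $1/2$,
$$\hat F_n(J)\le\frac{v(1+B_0\omega)}{1-2c'/n}\le v(1+B\omega)\quad\text{for all }J,$$
where we used $\omega\ge n^{-1/3}$. Thus $\liminf\mathbb P[\Omega(B,c')]>0$ for every $c'$, while $B$ and $B'$ do not depend on $c'$.

With $c''=c'$, (5.5) reads $\hat\lambda\le(1+B'c'^{-1/3})^{k_0}\lambda_c+o(1)$. It remains to take $c'$ large. □

### 5.3. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Suppose $m$ is within reach. Given $x>0$, choose $u_n$ with $\lambda(u_n;F)=x$. Proposition 3.1 gives $\lambda_c(u_n)\to x$ for every $c$, and Corollary 3.1 gives $\Delta_n\to0$.

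Suppose $m$ is not within reach. Since $\lambda_c\le\lambda(\cdot\,;F)$, Proposition 3.1 provides $c,\eta>0$ and levels $u_n$ such that, along a subsequence,
$$e^{-\lambda_c(u_n)}\ge e^{-\lambda(u_n;F)}+2\eta .$$
In particular $\lambda_c(u_n)$ is bounded. By Proposition 3.2(ii), with probability bounded away from zero,
$$e^{-\lambda(u_n;\hat F_n)}\ge e^{-\lambda(u_n;F)}+\eta .$$
By Proposition 3.1, $\Delta_n$ does not tend to zero in probability. □

**Proof of Theorem 3.2.** Let $\varepsilon_t'=\varepsilon_t$ if $d(\varepsilon_t)\ge c/n$, and let $\varepsilon'_t$ be an independent draw from $F_{n,c}$ otherwise. The $\varepsilon_t'$ are i.i.d. with law $F_{n,c}$, and $E|\varepsilon_t-\varepsilon'_t|\to0$.

Consider hybrid data built from $\varepsilon'_t$ for $1\le t\le n$ and from $\varepsilon_t$ for $t\le0$. Their law is at most $(1-2c/n)^{-n}=O(1)$ times the law of the original data. For contiguity, it remains to show that the hybrid data and the data under $\mathbb P_{n,c}$ are close in total variation.

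Condition on all pairs $(\varepsilon_t,\varepsilon'_t)$ with $t\le0$. Multiply both data vectors by the lower triangular matrix $(\phi_{i-j})$. Each becomes $(\varepsilon_1',\dots,\varepsilon_n')$ plus a shift. The expected sum of the absolute differences between the two shifts is at most
$$\|\phi\|_1\,E|\varepsilon_0-\varepsilon_0'|\sum_jj|\psi_j|\to0 .$$
Since $f$ is bounded, the density of $F_{n,c}$ satisfies the shift bound in (A2) uniformly for large $n$. Applying that bound one coordinate at a time shows that the total variation distance tends to zero. This proves contiguity.

In case (i), contiguity gives $\Delta_n\to0$ under $\mathbb P_{n,c}$, and (3.1) holds by Theorem 3.1. In case (ii), Theorem 3.1 gives a $c$ for which (3.1) fails. An estimator consistent for $H_n$ under $\mathbb P$ also approaches $H_n$ under $\mathbb P_{n,c}$, and so it cannot approach $H_{n,c}$. □
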